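# Can Learning Force the Weights to Reveal What the Predictions Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained model can be offered as a prediction service, or its weights can be published. Known lower bounds show that accurate models must sometimes memorize their training data, but they do not say whether this choice matters. We show that it can make the difference between revealing nothing and revealing the whole training corpus.

Assuming only that one-way functions exist, we construct a binary classification task whose examples are arbitrary documents with short annotations. A polynomial-time attacker recovers every training document, verbatim, from the description of any model that noticeably beats random guessing. This holds for every training algorithm, even a computationally unbounded one. Yet an efficient learner produces a nearly perfect model whose answers to adaptive queries reveal nothing about the documents to any efficient attacker.

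The separation follows from a general theorem. For any efficiently computable way of querying a training record, there is a task on which every accurate model answers those queries, and some accurate model answers nothing else.

## 1 Introduction

Brown, Bun, Feldman, Smith, and Talwar [BBFST21] proved that, on certain tasks, every near-optimal model contains almost all the information in many of its training examples. Their bounds concern mutual information. They left open whether an efficient attacker with access to the classifier can recover what has been memorized.

There are two kinds of access. A *query attacker* submits inputs and sees predictions. A *weight attacker* reads the model's description. It is easy to build one model that leaks more to the second attacker, by storing training data in unused parameters [SRS17]. It is equally easy to repair that model. One might hope that a repair always exists: if a model is safe to query, then retraining, compression or obfuscation should give an equally accurate model that is safe to publish.

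This paper shows that there may be no repair. Accuracy alone can force the weights to give up the entire training corpus, on a task where the predictions need give up none of it.

**Problem setting.** We use the framework of [BBFST21]. A *task* is a distribution over *instances* $P$, each of which is a distribution over labeled examples $(z,y)$. The learner $A$ knows the task, receives $X\sim P^{\otimes n}$, and outputs a model $M=A(X)$. We write
$$\mathrm{err}_P(M)=\Pr_{(z,y)\sim P}[M(z)\ne y].$$
The *error of $A$* is the expectation of this quantity. Labels will be uniform bits, so random guessing has error $1/2$.

A model is a Boolean circuit of polynomial size, possibly randomized. This covers finite-precision neural networks and obfuscated programs. We call the circuit's description its *weights*. The polynomial bounding its size may be chosen by the learner after the task is fixed. The learner's running time is unrestricted unless we call it efficient.

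### 1.1 Our Contributions

**Theorem 1.1** (Informal; see Theorem 3.1). *Assume one-way functions exist. There is a constant $c>0$ such that, for every distribution on $\ell$-bit documents and every $n\le \ell^{c}$, there is a binary classification task with the following properties. Each example is a document followed by an annotation of at most $\ell^{2/3}$ bits.*

1. ***The weights must reveal everything.*** *Let any learner train on $n$ examples. Except with probability $\ell^{-c}$, if its model has error at most $\frac12-\ell^{-c}$, then a fixed polynomial-time attacker outputs all $n$ training documents. The attacker needs only the weights and fresh unlabeled examples.*

2. ***The predictions need reveal nothing.*** *An efficient learner achieves error at most $\ell^{-c}$ from $n$ examples. No efficient query attacker can distinguish its model from one trained on blank documents, even if the attacker knows $P$ and chose the training documents.*

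The query attacker is given more side information than the weight attacker. It may make any polynomial number of adaptive queries, on or off the data distribution. The model it queries is a fixed function, with no noise or query budget.

The theorem also gives memorization at the largest possible scale. Suppose the documents are uniform, examples have $d$ bits, and the model meets the error bound in part 1 with probability $1-o(1)$. Then Fano's inequality gives
$$I(X;M\mid P)\ge(1-o(1))\,nd.$$
So this quantity can be essentially maximal for a model whose predictions are safe.

The closest earlier work is Zhandry's *white-box traitor tracing* [Zha21]. In his schemes a user's identity can be read from the code of a working decoder, but not by querying that user's decryption function. We take from him the idea of placing an unobfuscatable function [BGI+12] inside a key. His schemes use public-key primitives and trace at least one member of an efficient coalition. Theorem 1.1 uses only one-way functions and holds against unbounded learners. It recovers the documents of all the examples, and these make up a $1-o(1)$ fraction of the data.

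Within learning theory, Feldman, Kornowski, and Lyu [FKL25] extend the information bounds of [BBFST21] to larger samples. Attias et al. [ADHLR24] show that accuracy forces membership inference in stochastic convex optimization, and Levi and Dagan [LD26] strengthen this to polynomial-time reconstruction. The loss in their instance is linear, so the parameters can be recovered by evaluating it. These results do not separate the two kinds of access.

**Implications.** A query audit of memorized documents, including one that plants its own canaries, cannot in general certify that weights are safe to release. Nor can any general procedure make publishing a model as safe as serving it. Such a procedure, composed with the learner of part 2, would be a learner covered by part 1.

The result has three limits. First, the task is engineered, and we do not claim that natural data behaves this way. Second, secrecy protects the documents and requires the short random fields of the training annotations to stay private. It is not worst-case differential privacy for whole examples. Third, the sample size is bounded by a fixed polynomial. Some such bound is necessary, since an unbounded learner with enough examples can learn any finite class privately [KLNRS11].

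**Variations on the main result.** The conclusion survives a polynomial surplus of data. For every $k\le\ell^c$ there is a task that is learnable from $k$ examples and forces $k$ documents to be exposed at every sample size up to $\ell^c$. For efficient learners, a weaker separation holds with no assumption at all (Appendix A).

All of these results follow from one theorem. Call a function $F(v,x)$ an *interface*, where $v$ is a private record and $x$ is a question about it.

**Theorem 1.2** (Informal; see Theorem 2.3). *Assume one-way functions exist. For every polynomial-time interface $F$ there is a task, learnable from $k$ examples, such that:*

1. *queries to any model that beats random guessing suffice to compute $F(v,\cdot)$ exactly, on all inputs, for $k$ training records $v$;*
2. *queries to one accurate model can be simulated from $P$ and oracles for these functions.*

For example, a task can force a model to confirm a guessed record, or to continue a record from a correct prefix, without forcing it to answer anything more.

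### 1.2 Techniques: Hidden Probes, Pivotal Examples, and Locks

The label of each example is secret-shared among many *slots*, so that any $k$ shares determine it. Each training example holds the keys to one slot. Thus $k$ examples suffice for prediction, and fewer are useless.

**Hidden probes.** The message carrying a share can also carry a probe $x$. The key holder then decodes a corrupted share exactly when $F(v,x)=1$. A probing message looks like an ordinary message carrying whatever share it decodes to. We therefore learn $F(v,x)$ by checking whether the probe lowers the model's accuracy. The keys are uniformly random pads, so unlimited computation at training time does not help a model recognize probes.

**Pivotal examples.** A model may tolerate some corrupted shares. We corrupt slots greedily until corrupting any remaining slot noticeably lowers its accuracy. At least $k$ slots remain, each belongs to a training example, and each can be probed.

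**Locks.** Given the weights, the probing procedure becomes a *circuit* for $F(v,\cdot)$. Given query access, it is only an *oracle*. Barak et al. [BGI+12] constructed functions that surrender a secret to anyone holding a circuit for them, but not to anyone holding an oracle. We use this secret to encrypt the document. A bilinear encoding, with overhead proportional to $\sqrt\ell$, forces the model to retain the ciphertext.

### 1.3 Related Concepts: Traitor Tracing, Obfuscation, and Private Prediction

**Traitor tracing.** Testing a decoder on partly corrupted ciphertexts goes back to Chor, Fiat, and Naor [CFN94]. Dwork et al. [DNRRV09] connected tracing to privacy, and Nishimaki, Wichs, and Zhandry [NWZ16] embedded long identities in keys. Boneh, Partap, and Rotem [BPR24] study tracing for threshold decryption. Our cells adapt the single-key functional encryption of Sahai and Seyalioglu [SS10]. Their bilinear part follows the square-root protocols of Beimel et al. [BIKK14].

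**Obfuscation.** Bitansky and Paneth [BP13] extend [BGI+12] to circuits that are only approximately correct. The secrets extracted in these works belong to the target function, which in our setting is part of $P$. Our documents are independent of both $P$ and the labels.

**Private prediction.** Serving predictions privately can be easier than releasing a private model, if the number of queries is limited [DF18] or the predictor changes over time [NNSY23]. We use neither restriction. Whether weights help with membership inference has been studied for particular models and training procedures [SDOSJ19, LF20]. Our lower bound covers all of them.

### 1.4 Organization of This Paper

Section 2 builds the task for a general interface and proves the central reduction. Section 3 applies it to documents. Appendix A removes the cryptographic assumption for efficient learners.

## 2 Records, Cells, and Interfaces

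Throughout, $\lambda$ is a sufficiently large security parameter and all lengths are polynomial in $\lambda$. Security is against polynomial-size circuits, and $\approx$ denotes computational indistinguishability. Addition of bit strings is modulo 2. One-way functions imply pseudorandom generators and pseudorandom functions [HILL99, GGM86]. They also imply the following.

**Fact 2.1** (Garbling [Yao86, LP09]). *An efficient randomized algorithm maps a circuit $C$ to a string $G$ and two labels of equal length for each input bit. For any input $a$, the string $G$ and the labels selected by $a$ determine $C(a)$ efficiently. Their joint distribution is indistinguishable from one that depends only on $C$ and $C(a)$. If $C$ is a formula, this holds with identical distributions and with no assumption [Kil88, IK02].*

Fix a polynomial-time interface $F(v,x)\in\{0,1\}$, where $x\in\{0,1\}^m$. By adding a flag bit to $x$, assume $F(v,0^m)=0$. Fix also an integer $w\ge0$.

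A *record* is a pair $u=(v,U)$ with $U\in\mathbb F_2^{w\times w}$. The matrix $U$ lets us carry long data cheaply; Theorem 1.2 is the case $w=0$. A *probe* is a triple $\xi=(x,g,h)$ with $g,h\in\mathbb F_2^w$. Its value on $u$ is
$$\Phi(u,\xi)=F(v,x)+g^{\top}Uh .$$
The all-zero probe, written $0$, has value $0$ on every record.

### 2.1 Generating Keys and Messages

For $\rho\in\mathrm{GF}(2^\lambda)$ and a string split into field elements $a_1,\dots,a_L$, let $H_\rho(a)=\sum_{i=1}^L a_i\rho^i$. For distinct strings $a,a'$ of the same length and any $b$, counting roots gives
$$\Pr_\rho[H_\rho(a)+H_\rho(a')=b]\le L2^{-\lambda}.\tag{1}$$

**Definition 2.1** (Cell). A *cell* $\omega$ consists of the following independent objects:

- uniform masks $\mu\in\{0,1\}^m$ and $t\in\{0,1\}$, and uniform vectors $g_0,h_0\in\mathbb F_2^w$;
- a garbling $G$ of the circuit $(v,\tilde x,\mu,t)\mapsto F(v,\tilde x+\mu)+t$, with labels $V_{i,b}$ for the bits of $v$ and $L_{i,b}$ for the bits of $\tilde x$;
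- a uniform pad $\Lambda_{i,b}$ for each $V_{i,b}$, of the same length;
- a uniform pad $\pi_{i,b}\in\{0,1\}^\lambda$ for each $L_{i,b}$;
- uniform pads $p,p'\in\mathbb F_2^w$ and $p''\in\mathbb F_2$.

Let $\Gamma$ consist of $G$, the labels selected by $\mu$ and $t$, and all the strings $V_{i,b}+\Lambda_{i,b}$. Put $\Gamma_{i,b}=(\Gamma,L_{i,b})$.

The *key* for a record $u$ and a hash seed $\rho$ is
$$\mathrm{Key}(\omega,u,\rho)=\Big((\Lambda_{i,v_i})_i,\ \big(H_\rho(\Gamma_{i,b})+\pi_{i,b}\big)_{i,b},\ K_1,\ K_2,\ K_3\Big),$$
where
$$K_1=Uh_0+p,\qquad K_2=U^{\top}g_0+p',\qquad K_3=g_0^{\top}Uh_0+p''.$$
We call the entries of the second component *tags*.

For a probe $\xi=(x,g,h)$ and a bit $s$, set $\tilde x=x+\mu$, $\tilde g=g+g_0$ and $\tilde h=h+h_0$. The *message* is
$$\mathrm{Msg}(\omega,\xi,s)=\Big(\tilde x,\ (\Gamma_{i,\tilde x_i},\pi_{i,\tilde x_i})_i,\ \tilde g,\ \tilde h,\ \tau\Big),\qquad \tau=s+t+\langle\tilde g,p\rangle+\langle\tilde h,p'\rangle+p''.$$

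To *decode* a string using $u$, $\rho$ and the key, first check each of its $m$ pairs against the tag with index $(i,\tilde x_i)$. If a check fails, output "fail". Otherwise remove the pads from the labels $V_{i,v_i}$, evaluate the garbled circuit to get a bit $o$, and output
$$\tau+o+\tilde g^{\top}U\tilde h+\langle\tilde g,K_1\rangle+\langle\tilde h,K_2\rangle+K_3.\tag{2}$$
∎

**Lemma 2.2.** *Cells have the following properties.*

1. *$\mathrm{Msg}(\omega,\xi,s)$ decodes to $s+\Phi(u,\xi)$.*
2. *For a random cell, the distribution of $\mathrm{Msg}(\omega,0,s)$ does not depend on $s$.*
3. *For all $u,\rho,\xi,s$, conditioned on any value of $\mathrm{Key}(\omega,u,\rho)$,*
$$\mathrm{Msg}(\omega,\xi,s)\approx\mathrm{Msg}\big(\omega,0,s+\Phi(u,\xi)\big).$$
4. *Given $\omega$, one can efficiently decide whether a string equals $\mathrm{Msg}(\omega,\xi,s)$ for some $(\xi,s)$, and find this pair. For all $\omega$ and $u$, any other fixed string decodes to "fail", except with probability $\mathrm{poly}(\lambda)2^{-\lambda}$ over $\rho$.*

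*Proof.* (1) The checks pass and $o=F(v,x)+t$. The pads cancel in (2), leaving
$$s+F(v,x)+(\tilde g+g_0)^{\top}U(\tilde h+h_0)=s+\Phi(u,\xi).$$

(2) The bit $s$ enters only through $\tau$. There it is masked by $p''$, which appears nowhere else in the message.

(3) Each entry of the key has its own uniform pad: one of $\Lambda_{i,v_i}$, $\pi_{i,b}$, $p$, $p'$, $p''$. Conditioning on the key therefore leaves unchanged the joint distribution of the garbling, the masks $\mu,t,g_0,h_0$, and the pads $\Lambda_{i,1-v_i}$.

Let $s^*=s+\Phi(u,\xi)$. Given $u$, $\rho$, the key and $s^*$, the message can be computed efficiently from:

- the tuple $(\tilde x,o,\tilde g,\tilde h)$, which is uniform;
- $G$ and the labels selected by $(v,\tilde x,\mu,t)$;
- the strings $V_{i,1-v_i}+\Lambda_{i,1-v_i}$, which are uniform and independent of the two items above.

Indeed, these determine each $\Gamma_{i,\tilde x_i}$. The tags then determine each $\pi_{i,\tilde x_i}$, and setting (2) equal to $s^*$ determines $\tau$.

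For every fixed choice of masks, Fact 2.1 lets us replace the second item by a sample that depends only on $o$. The resulting distribution depends on $(\xi,s)$ only through $s^*$. The two messages in the statement have the same $s^*$.

(4) The fields $\tilde x,\tilde g,\tilde h,\tau$ determine a unique candidate $(\xi,s)$, and we compare the string with $\mathrm{Msg}(\omega,\xi,s)$. If they differ, they differ in one of the $m$ pairs. If only the pad in that pair is wrong, its check fails. Otherwise (1) bounds the probability that its check passes. ∎

### 2.2 The Learning Task

Let $\kappa$ be the least integer with $T:=2^\kappa-1\ge\lambda^3$. The *slots* are the $T$ nonzero elements of $\mathrm{GF}(2^\kappa)$. We identify field elements with $\kappa$-bit vectors. Set
$$\eta=\frac1{8\lambda T},\qquad R=\Big\lceil\frac{100(T+m+\lambda)}{\eta^2}\Big\rceil .$$

**Definition 2.2** (The task $\mathrm{Learn}(F,w,k)$). Let $1\le k\le\lambda$, and fix any distribution on records. An instance is specified by an array of independent cells $\omega_{r,j,c}$. These are indexed by a *row* $r\in[R]$, a slot $j$, and a bit position $c\in[\kappa]$.

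An example has a body, a question and a label.

- **Body.** Draw a record $u$, a uniform slot $j$, a uniform seed $\rho$, and a uniform row $r'$. The body contains these values, the keys $\mathrm{Key}(\omega_{r,j,c},u,\rho)$ for all $r$ and $c$, and all the cells of row $r'$.
- **Label.** Draw a uniform bit $y$.
- **Question.** Draw a uniform row $r$ and a uniform polynomial $f$ over $\mathrm{GF}(2^\kappa)$ of degree less than $k$ with $f(0)=y$. The question contains $r$ and the messages $\mathrm{Msg}(\omega_{r,i,c},0,f(i)_c)$ for all $c$ and all slots $i\ne j$. ∎

The values $f(i)$ are Shamir shares [Sha79]. Any $k$ of them determine $y$, and any fewer are independent of $y$. The question omits slot $j$ so that an example's own keys do not help to label it. The disclosed row $r'$ lets anyone with many fresh examples learn the array, which we identify with $P$.

Cells, keys and messages have length $\mathrm{poly}(\lambda)+O(w)$, and $R$ and $T$ do not depend on $w$. Hence, apart from $U$, an example has at most
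$$\lambda^{C_F}(w+1)\tag{3}$$
bits, where $C_F$ depends only on $F$.

### 2.3 Central Reduction: Accurate Models to Interfaces

**Theorem 2.3** (Central Reduction). *Assume that one-way functions exist, or that $F$ has efficiently constructible polynomial-size formulas. Let $k\le n\le\lambda$, and consider $\mathrm{Learn}(F,w,k)$ with $n$ training examples.*

1. *There is a polynomial-time algorithm that takes fresh unlabeled examples and query access to a model $M$, and outputs a list. For every learner, the following holds with probability at least $1-1/\lambda$.*
   - *Each entry of the list corresponds to a different training example. If that example's record is $(v,U)$, the entry consists of $U$ and a circuit, with oracle gates for $M$, that computes $F(v,\cdot)$ on all inputs.*
   - *If $\mathrm{err}_P(M)\le\frac12-\frac1\lambda$, the list has at least $k$ entries.*
2. *There is an efficient learner $A^*$ with error at most $1/\lambda$. For every instance $P$ and all training records $(v_a,U_a)$, query access to its model can be simulated efficiently from $P$, the matrices $U_1,\dots,U_k$, and oracles for $F(v_1,\cdot),\dots,F(v_k,\cdot)$. For $Q$ adaptive queries, the statistical error is at most $Q\cdot\mathrm{poly}(\lambda)2^{-\lambda}$.*

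If $M$ is randomized, we treat its coins as part of the query. We prove part 2 first.

### 2.4 Error Analysis and Simulation

*Proof of Theorem 2.3(2).* The learner $A^*$ stores the slots, records, seeds and keys of its first $k$ examples. If two of these slots coincide, it outputs the constant $0$.

Otherwise its model decodes the shares in the $k$ stored slots, interpolates $f$, and outputs $1$ exactly when $f(0)=1$. It outputs $0$ if a required message is missing or a decoding fails.

By Lemma 2.2(1), the prediction is correct unless two stored slots coincide or the test example's slot is a stored one. The error is at most $k^2/(2T)+k/T\le1/\lambda$.

The simulator draws the $k$ slots itself and runs the same model with a different decoder. Using Lemma 2.2(4), it parses each required string as $\mathrm{Msg}(\omega,\xi,s)$ and returns $s+\Phi(u_a,\xi)$. If parsing is impossible, it returns "fail".

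In the simulated interaction, the queries are independent of the seeds $\rho_a$. By Lemma 2.2(1) and (4), and a union bound, the real decoder agrees with the simulated one on all of these queries, except with probability $Qk\kappa\cdot\mathrm{poly}(\lambda)2^{-\lambda}$. The two interactions coincide until the first disagreement. ∎

### 2.5 Lower Bound for Arbitrary Learners

Suppose for now that the attacker knows $P$. Fix the body $B$ of a fresh example. Let $j_0$ be its slot, and let $S_0$ be the set of all other slots.

Independently for each row $r$, the attacker draws a label $y_r$ and a polynomial $f_r$ as in Definition 2.2. It also draws uniform field elements $e_{r,i}$ for $i\in S_0$, and coins for $M$. These choices stay fixed. They define two kinds of questions in row $r$.

- For $S\subseteq S_0$, the question $z_r(S)$ uses the probe $0$ everywhere. Slot $i$ carries the share $f_r(i)$ if $i\in S$, and the corrupted share $f_r(i)+e_{r,i}$ otherwise.
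- For $i\in S$ and a probe $\xi$, the question $z_r(S,i,\xi)$ differs from $z_r(S)$ only in slot $i$. There it uses the probe $\xi$ in each position $c$ with $(e_{r,i})_c=1$.

Define the *score*
$$\mathrm{sc}(S)=\frac1R\sum_{r=1}^R(-1)^{M(B,z_r(S))+y_r},$$
and define $\mathrm{sc}(S,i,\xi)$ in the same way. Call a probe *basic* if it has the form $(x,0,0)$, or the form $(0^m,g,h)$ with $g$ and $h$ standard basis vectors. The values of the basic probes are the bits $F(v,x)$ and the entries of $U$.

**Lemma 2.4.** *Condition on the training examples having distinct slots, and let $J$ be the set of these slots. With probability at least $1-2^{-\lambda}$, the following hold for all $S\subseteq S_0$ simultaneously.*

- *(a) If $i\in S\setminus J$, then $|\mathrm{sc}(S)-\mathrm{sc}(S\setminus\{i\})|\le\eta$.*
- *(b) If $|S\cap J|<k$, then $|\mathrm{sc}(S)|\le\eta$.*
- *(c) Let $i\in S\cap J$ be the slot of the training record $u$, and let $\xi$ be basic. Then $\mathrm{sc}(S,i,\xi)$ is within $\eta$ of $\mathrm{sc}(S)$ if $\Phi(u,\xi)=0$, and within $\eta$ of $\mathrm{sc}(S\setminus\{i\})$ if $\Phi(u,\xi)=1$.*

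*Proof.* Call a row *spoiled* if it is used by a training question, or disclosed in a training body or in $B$. At most $2n+1$ rows are spoiled.

Condition on $X$, $B$, the coins used to generate them from $P$, and $M$. Condition also on all cells in spoiled rows and all cells in slot $j_0$. The remaining cells are still independent. Each one in a slot of $J$ is conditioned on the value of a single key, and the others are not conditioned at all. This accounts for everything the learner saw, whatever its running time.

Each inequality in the lemma bounds an average of $R$ terms in $[-2,2]$, one for each row. The terms for unspoiled rows are independent. We show that each has negligible mean.

For (a), the two questions differ only in the share placed in slot $i\notin J$. By Lemma 2.2(2), they have the same joint distribution with $y_r$. The mean is zero.

For (b), Lemma 2.2(2) lets us replace every share outside $J$ by zero without changing the distribution. The shares in $J\setminus S$ that appear in the question are masked by the $e_{r,i}$. Fewer than $k$ other shares remain. So the question is independent of $y_r$, and the mean is zero.

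For (c), fix the attacker's choices for row $r$ and the messages in all slots other than $i$. Then $M$ is a polynomial-size circuit applied to the $\kappa$ messages in slot $i$. Apply Lemma 2.2(3) to these messages one at a time. They become messages with probe $0$ carrying the share
$$f_r(i)+\Phi(u,\xi)\,e_{r,i}.$$
The question is now $z_r(S)$ if $\Phi(u,\xi)=0$, and $z_r(S\setminus\{i\})$ otherwise. The mean is therefore negligible, and in particular at most $\eta/4$ in absolute value. This bound is uniform over everything we fixed, because security holds against non-uniform circuits.

The spoiled rows contribute at most $2(2n+1)/R\le\eta/4$ to each average. By Hoeffding's inequality, the contribution of the other rows is more than $\eta/2$ from its mean with probability at most
$$2\exp(-R\eta^2/32)\le2\exp\big(-3(T+m+\lambda)\big).$$
There are $2^m+w^2$ basic probes, so there are at most $2^{2T+m+\lambda}$ inequalities. A union bound finishes the proof. ∎

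*Proof of Theorem 2.3(1).* The algorithm proceeds as follows.

1. Draw $\lambda R$ fresh examples and read $P$ from their disclosed rows.
2. Draw $\lambda^2$ more bodies, and make the random choices above for each. Select a body with $\mathrm{sc}(S_0)\ge\frac3{4\lambda}$. If there is none, output the empty list.
3. Set $S=S_0$. While some $i\in S$ satisfies $\mathrm{sc}(S\setminus\{i\})\ge\mathrm{sc}(S)-3\eta$, remove it from $S$.
4. For each remaining $i\in S$, form the oracle circuit
$$C_i(\xi)=\mathbf 1\big[\mathrm{sc}(S,i,\xi)<\mathrm{sc}(S)-\tfrac32\eta\big].$$
Output the circuit $x\mapsto C_i(x,0,0)$, together with the matrix of values of $C_i$ on the other $w^2$ basic probes.

Each $C_i$ has polynomial size and contains $R$ oracle gates.

Two training slots coincide with probability at most $n^2/(2T)\le1/(2\lambda)$. Step 1 misses a row with probability at most $Re^{-\lambda}$. The conclusion of Lemma 2.4 fails for one of the bodies with probability at most $\lambda^22^{-\lambda}$. Suppose that none of these events occurs and that Step 2 selects a body.

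Step 3 makes at most $T$ removals, so it ends with
$$\mathrm{sc}(S)\ge\frac3{4\lambda}-3\eta T=\frac3{8\lambda}>\eta .$$
By (b), $|S\cap J|\ge k$. Every remaining $i$ satisfies
$$\mathrm{sc}(S\setminus\{i\})<\mathrm{sc}(S)-3\eta,\tag{4}$$
so (a) gives $S\subseteq J$.

Let $u$ be the training record in slot $i\in S$, and let $\xi$ be basic. By (c) and (4), $\mathrm{sc}(S,i,\xi)$ is at least $\mathrm{sc}(S)-\eta$ when $\Phi(u,\xi)=0$, and is less than $\mathrm{sc}(S)-2\eta$ otherwise. Hence $C_i(\xi)=\Phi(u,\xi)$, and every entry of the list is correct.

It remains to show that Step 2 selects a body when $\mathrm{err}_P(M)\le\frac12-\frac1\lambda$. Fix such $P$ and $M$. Let $\theta(B)$ be the expectation of $(-1)^{M(z)+y}$ over examples with body $B$. Then $\mathbb E\,\theta(B)\ge2/\lambda$ and $\theta\le1$, so $\Pr[\theta(B)\ge1/\lambda]\ge1/\lambda$. One of the $\lambda^2$ bodies therefore has $\theta(B)\ge1/\lambda$, except with probability $e^{-\lambda}$.

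For that body, $\mathrm{sc}(S_0)$ is an average of $R$ independent signs and has mean $\theta(B)$. By Hoeffding's inequality it is at least $\frac{3}{4\lambda}$, except with probability $2^{-\lambda}$. The failure probabilities sum to less than $1/\lambda$. ∎

## 3 Annotated Documents

### 3.1 Task Description and Main Result

We now choose the interface. It is a version of the unobfuscatable function of Barak et al. [BGI+12].

**Definition 3.1** (Lock). Let $v=(\alpha,\beta,\sigma,\phi,\psi)$. Here $\alpha,\beta,\sigma$ are uniform in $\{0,1\}^\lambda$, and $\phi,\psi$ are independently keyed pseudorandom functions. The function $\phi$ maps $\{0,1\}^\lambda$ to bits, and $\psi$ has $\lambda$-bit outputs.

A *ciphertext* is a pair $(a,b)\in\{0,1\}^\lambda\times\{0,1\}$. It *decrypts* to $b+\phi(a)$. The lock answers four kinds of request:

- $\mathsf{Start}(i)$ returns an encryption of $\alpha_i$.
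- $\mathsf{Nand}(c,c')$ returns an encryption of the NAND of the decryptions of $c$ and $c'$.
- $\mathsf{Point}(a)$ returns $\beta$ if $a=\alpha$, and $0^\lambda$ otherwise.
- $\mathsf{Open}(c_1,\dots,c_\lambda)$ returns $\sigma$ if the ciphertexts decrypt to $\beta$, and $0^\lambda$ otherwise.

To encrypt a bit $b$ in response to a request, the lock sets $a=\psi(\text{request})$ and returns $(a,b+\phi(a))$.

The interface $F_{\mathrm{lock}}(v,x)$ reads $x$ as a request and an index, and returns the indexed bit of the answer. It returns $0$ on malformed inputs, which include $0^m$. ∎

**Definition 3.2** (Annotated Documents). Let $\ell=w^2$, and fix any distribution $\mathcal D$ on documents in $\{0,1\}^\ell$. To generate a record, draw $D\sim\mathcal D$, draw $v$ as in Definition 3.1, and set
$$U=D+\mathrm{PRG}(\sigma),$$
viewed as a $w\times w$ matrix. The task is $\mathrm{Learn}(F_{\mathrm{lock}},w,k)$ with these records, except that an example displays $D$ in place of $U$. Everything other than $D$ is the *annotation*. ∎

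The pairs $(v,D)$ and $(v,U)$ determine each other efficiently, so Theorem 2.3 applies to this task.

**Theorem 3.1.** *Assume one-way functions exist. There is a constant $C$ such that the following holds for every polynomially bounded $w\ge\lambda^C$, every distribution $\mathcal D$, and all $1\le k\le n\le\lambda$. In the task of Definition 3.2, annotations have at most $\ell^{2/3}$ bits, and:*

1. *There is a polynomial-time attacker that takes the weights of a model $M$ and fresh unlabeled examples. For every learner using $n$ examples, with probability at least $1-1/\lambda$, the attacker outputs only training documents, and it outputs the documents of at least $k$ training examples if $\mathrm{err}_P(M)\le\frac12-\frac1\lambda$.*

2. *The efficient learner $A^*$ has error at most $1/\lambda$. Fix any instance $P$ and any documents $D_1,\dots,D_n$. Let $M$ be the model of $A^*$ trained on these documents with freshly sampled annotations and labels. Let $M_0$ be trained in the same way on all-zero documents. Then every polynomial-size oracle circuit $\mathcal E$ satisfies*
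$$\Big|\Pr[\mathcal E^{M}(P,D_1,\dots,D_n)=1]-\Pr[\mathcal E^{M_0}(P,D_1,\dots,D_n)=1]\Big|\le\mathrm{negl}(\lambda).$$

Theorem 1.1 is the case $n=k$. The number $k$ in part 1 cannot be increased, since $A^*$ ignores all but $k$ examples.

The next two lemmas are essentially those of [BGI+12]. We include proofs for this version of the lock.

### 3.2 Any Circuit Opens the Lock

**Lemma 3.2.** *Given any circuit that computes $F_{\mathrm{lock}}(v,\cdot)$ on all inputs, one can find $\sigma$ in time polynomial in $\lambda$ and the circuit's size.*

*Proof.* The circuit lets us answer any request. It also gives us a circuit $C'$ of NAND gates for the map $a\mapsto\mathsf{Point}(a)$. Constants cause no difficulty, because $\mathrm{NAND}(b,\mathrm{NAND}(b,b))=1$.

Use $\mathsf{Start}$ to obtain encryptions of the bits of $\alpha$. Place them on the inputs of $C'$, and evaluate $C'$ gate by gate using $\mathsf{Nand}$. The output wires then hold encryptions of $C'(\alpha)=\beta$. Passing them to $\mathsf{Open}$ returns $\sigma$. ∎

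### 3.3 Queries Do Not Open the Lock

Let $F_0$ be the interface that agrees with $F_{\mathrm{lock}}$, except that $\mathsf{Point}$ and $\mathsf{Open}$ always return $0^\lambda$. It depends on neither $\beta$ nor $\sigma$.

**Lemma 3.3.** *For random $v$, the oracles $F_{\mathrm{lock}}(v,\cdot)$ and $F_0(v,\cdot)$ are indistinguishable, even given $\sigma$.*

*Proof.* We may give the distinguisher the whole answer to each request. Call a request *successful* if it is $\mathsf{Point}(\alpha)$, or if it is an $\mathsf{Open}$ request whose ciphertexts decrypt to $\beta$. The oracles agree on all other requests. So it suffices to show that a successful request has negligible probability when the oracle is $F_0$.

Replace $\phi$ and $\psi$ by random functions. This changes that probability negligibly, since the experiment can be run, and success detected, with oracle access to $\phi$ and $\psi$.

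Sample the two functions lazily. For each new $\mathsf{Start}$ or $\mathsf{Nand}$ request, first decrypt any arguments, and then draw $a=\psi(\text{request})$. Except with probability $\mathrm{poly}(\lambda)2^{-\lambda}$ in total, $\phi$ has not yet been evaluated at $a$. In that case the answer is uniform and independent of everything before it. The transcript is thus statistically close to one that is independent of $\alpha$, so $\mathsf{Point}(\alpha)$ is requested with negligible probability.

Finally, $\beta$ is independent of the transcript and of $\phi$. Each $\mathsf{Open}$ request therefore succeeds with probability $2^{-\lambda}$. ∎

### 3.4 Completing the Proof

*Proof of Theorem 3.1.* By (3), an annotation has at most $\lambda^{C_F}(w+1)$ bits. For $C=3C_F+3$, this is at most $w^{4/3}=\ell^{2/3}$.

For part 1, run the algorithm of Theorem 2.3(1). In each circuit that it outputs, replace the oracle gates by copies of $M$. This is the only step that needs the weights. The result is an ordinary polynomial-size circuit for $F_{\mathrm{lock}}(v,\cdot)$. Lemma 3.2 yields $\sigma$, and the attacker outputs
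$$U+\mathrm{PRG}(\sigma)=D .$$

For part 2, the error bound is Theorem 2.3(2). We change the oracle of $\mathcal E$ in three steps.

First, replace $M$ by the simulator of Theorem 2.3(2). The oracle now depends on the records only through the matrices $U_a$ and the functions $F_{\mathrm{lock}}(v_a,\cdot)$.

Second, replace each $F_{\mathrm{lock}}(v_a,\cdot)$ by $F_0(v_a,\cdot)$, one at a time. Lemma 3.3 applies because a distinguisher given $\sigma_a$ can compute $U_a$.

Each $\sigma_a$ now appears only in $U_a=D_a+\mathrm{PRG}(\sigma_a)$. Third, use the security of the generator to replace each $U_a$ by a uniform matrix.

Each step changes the acceptance probability of $\mathcal E$ negligibly. The final oracle does not depend on the documents, and the same steps lead to it from $M_0$. ∎

## Appendix A: A Separation Without Assumptions

For efficient learners, a weaker separation is unconditional. The case analysis follows the one that [BGI+12] use for efficient obfuscators.

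**Proposition A.1.** *Let $n=n(\lambda)\le\lambda$ be efficiently computable. There is an efficiently samplable task, whose examples contain uniformly random documents, with the following properties at sample size $n$.*

1. *An efficient learner has error at most $1/\lambda$, and any efficient query attacker who knows $P$ finds a training document with only negligible probability.*
2. *For every polynomial-time learner with error at most $1/3$, there is a polynomial-size attacker that takes $P$ and the weights and outputs at most $n$ strings. For infinitely many $\lambda$, these include a training document with probability at least $1/50$.*

*Proof.* By Markov's inequality, a learner with error at most $1/3$ satisfies $\mathrm{err}_P(M)\le\frac12-\frac1\lambda$ with probability at least $1/4$. If one-way functions exist, both parts therefore follow from Theorem 3.1 with uniform documents and $k=n$.

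Suppose that one-way functions do not exist. Let the document be a uniform $v\in\{0,1\}^\lambda$, and use $\mathrm{Learn}(F,0,n)$ with
$$F(v,(b,x'))=b\cdot\mathbf 1[x'=v].$$
This is a small formula, so Theorem 2.3 needs no assumption.

For part 1, queries to the model of $A^*$ are simulated by equality tests against independent uniform $\lambda$-bit strings. Polynomially many tests and guesses hit one of these strings with negligible probability.

For part 2, Theorem 2.3(1) and exhaustive search give an unbounded procedure $E(P,M)$ that outputs a training document with probability at least $\frac14-\frac1\lambda\ge\frac15$. Let $X'$ be an independent sample from the distribution of $X$ given $(P,M)$. By Jensen's inequality, the output of $E$ is a document of both $X$ and $X'$ with probability at least $1/25$.

If one-way functions do not exist, every polynomial-time function can be *distributionally inverted* infinitely often [IL89]. That is, a polynomial-size circuit, given the output on a random input, samples a preimage so that the resulting pair is within statistical distance $1/100$ of a true input–output pair. Apply this to the map from the coins of the task and the learner to $(P,M)$. The attacker obtains an approximate sample of $X'$ and outputs its documents. It succeeds with probability at least $\frac1{25}-\frac1{100}>\frac1{50}$. ∎

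## References

- [ADHLR24] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization. ICML 2024.
- [BBFST21] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
- [BGI+12] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, K. Yang. On the (im)possibility of obfuscating programs. J. ACM, 2012.
- [BIKK14] A. Beimel, Y. Ishai, R. Kumaresan, E. Kushilevitz. On the cryptographic complexity of the worst functions. TCC 2014.
- [BP13] N. Bitansky, O. Paneth. On the impossibility of approximate obfuscation and applications to resettable cryptography. STOC 2013.
- [BPR24] D. Boneh, A. Partap, L. Rotem. Accountability for misbehavior in threshold decryption via threshold traitor tracing. CRYPTO 2024.
- [CFN94] B. Chor, A. Fiat, M. Naor. Tracing traitors. CRYPTO 1994.
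- [DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- [DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- [IK02] Y. Ishai, E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. ICALP 2002.
- [IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
- [Kil88] J. Kilian. Founding cryptography on oblivious transfer. STOC 1988.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
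- [LD26] A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.
- [LF20] K. Leino, M. Fredrikson. Stolen memories. USENIX Security 2020.
- [LP09] Y. Lindell, B. Pinkas. A proof of security of Yao's protocol for two-party computation. J. Cryptology, 2009.
- [NNSY23] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023.
- [NWZ16] R. Nishimaki, D. Wichs, M. Zhandry. Anonymous traitor tracing: how to embed arbitrary information in a key. EUROCRYPT 2016.
- [SDOSJ19] A. Sablayrolles, M. Douze, Y. Ollivier, C. Schmid, H. Jégou. White-box vs black-box: Bayes optimal strategies for membership inference. ICML 2019.
- [Sha79] A. Shamir. How to share a secret. Commun. ACM, 1979.
- [SRS17] C. Song, T. Ristenpart, V. Shmatikov. Machine learning models that remember too much. CCS 2017.
- [SS10] A. Sahai, H. Seyalioglu. Worry-free encryption: functional encryption with public keys. CCS 2010.
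- [Yao86] A. Yao. How to generate and exchange secrets. FOCS 1986.
- [Zha21] M. Zhandry. White box traitor tracing. CRYPTO 2021.
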